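# On Bisection and the Minimax Theorem

Claude

*Autonomous unpublished manuscript*

## 1 Minimax Duality via Bisection

In 1928 von Neumann [14] showed that in a finite zero-sum game with randomized strategies it does not matter which player commits first. In symbols, every matrix $M\in\mathbb R^{n\times m}$ satisfies

$$\min_{x\in\Delta_n}\max_{y\in\Delta_m}x^\top My=\max_{y\in\Delta_m}\min_{x\in\Delta_n}x^\top My,$$

where $\Delta_n$ and $\Delta_m$ are probability simplices. Abernethy and Wang [1] build their account of the Frank-Wolfe method on the convex-concave form of this identity, which is Theorem 1 of their supplement. They derive it from no-regret learning.

We prove that theorem from one observation: *if the minimizing player's strategy set is cut by a hyperplane, she can give up one of the two parts at no cost.* Repeated halving then shrinks the set to an optimal strategy.

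**Theorem 1.** *Suppose that $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty, compact and convex, and that the real-valued function $g(x,y)$ is convex in $x\in X$ and concave in $y\in Y$. Then*

$$\inf_{x\in X}\sup_{y\in Y}g(x,y)=\sup_{y\in Y}\inf_{x\in X}g(x,y).\tag{1}$$

*In particular, $\min_x\max_y g=\max_y\min_x g$ whenever these extrema exist.*

As in [1], no continuity is assumed.¹ That continuity can be dropped in finite dimensions is known; see Perchet and Vigeral [11].

The closest earlier proofs are those of Joó [5], Komiya [9] and Kindler [7]. From them we borrow the idea of moving along a segment between two strategies and using its connectedness. Combining strategies two at a time already appears in Kneser [8]. Komiya's proof has three stages: a two-strategy lemma, which tracks sublevel sets at two heights and uses semicontinuity in both variables; an induction on the number of strategies; and a finite subcover. Our change is to cut along a hyperplane instead of along a sublevel set of $g$. The two-strategy lemma then needs one height and no continuity, and Bolzano's nested boxes replace the other two stages. Hyperplane sections also appear in Berge's intersection theorem [2] and in Rischel's induction on dimension [12], but we know of no earlier proof by bisection.

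The other short proofs each use an analytic tool that we can do without. It is a regret bound in [1], a separation theorem in [3], and a strictly convex perturbation with its best-response map in [6]. Nikaidô's proof [10], recently simplified by Calder [4] for continuous $g$, differentiates an integral potential. The proof below is self-contained.

---

¹ The statement in [1] is written with min and max, and so presupposes that they exist. They do exist if $g$ is lower semicontinuous in $x$ and upper semicontinuous in $y$, since $\sup_y g$ and $\inf_x g$ inherit these respective properties. In general they need not: take $X=[0,1]$, $g(0,y)=1$, and $g(x,y)=x$ for $x>0$.

### 1.1 A Primer on Restricted Games

When the $x$-player is confined to a set $K\subset X$, the payoff that the $y$-player can secure by moving first is

$$v(K):=\sup_{y\in Y}\inf_{x\in K}g(x,y),\qquad v(\emptyset):=+\infty.$$

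Shrinking $K$ cannot decrease $v(K)$.

**Lemma 1.** *Let $K\subset X$ be convex, and let $K_0,K_1$ be its intersections with the two closed half-spaces bounded by a hyperplane $H$. Then $v(K)=\min\{v(K_0),v(K_1)\}$.*

*Proof.* Fix a real $c<\min\{v(K_0),v(K_1)\}$. It suffices to show that $v(K)\ge c$. For $i=0,1$ choose $y_i\in Y$ with $g(\cdot,y_i)\ge c$ on $K_i$, and put

$$h_t:=(1-t)\,g(\cdot,y_0)+t\,g(\cdot,y_1),\qquad T_i:=\{t\in[0,1]:h_t\ge c\text{ on }K_i\}.$$

The set $T_i$ contains $i$, and it is closed because each $h_t(x)$ is continuous in $t$.

For every $t\in[0,1]$ we have $h_t\ge c$ on $K_0\cap K_1=K\cap H$. So the convex set $\{x\in K:h_t(x)<c\}$ misses $H$, and must lie strictly on one side of it. It therefore misses $K_0$ or $K_1$, which says that $t\in T_0\cup T_1$.

Since $[0,1]$ is connected, some $t$ lies in both $T_0$ and $T_1$. For this $t$, concavity gives $g(x,(1-t)y_0+ty_1)\ge h_t(x)\ge c$ for all $x\in K$. $\square$

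### 1.2 Minimax Proof via Bisection

Let $V:=v(X)$ be the right side of (1). The left side is at least $V$, because $\sup_{y'}g(x,y')\ge g(x,y)\ge\inf_{x'}g(x',y)$ for all $x,y$. We prove that it is at most $V$.

Enclose $X$ in a box and halve the box repeatedly, cycling through the coordinate directions. By Lemma 1, each time we can keep a closed half whose intersection with $X$ is nonempty and still has value $V$. This gives nonempty compact convex sets

$$X=X_0\supset X_1\supset X_2\supset\cdots,\qquad v(X_k)=V,\qquad \operatorname{diam}X_k\to0.$$

Let $x^*$ be their common point. If $g$ is lower semicontinuous in $x$, the proof is already finished, since for every $y\in Y$

$$g(x^*,y)\le\lim_{k\to\infty}\inf_{x\in X_k}g(x,y)\le V.\tag{2}$$

Without semicontinuity, $g$ may jump upward at $x^*$, so we step slightly inward. Take a simplex $S\subset X$ with the same affine hull as $X$, and let $p$ be its barycenter. Choose a real $B$ with $g(x,\cdot)\le B$ for each vertex $x$ of $S$.² By convexity, $g\le B$ on $S\times Y$.

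Fix $s\in(0,1)$ and put $x_s:=(1-s)x^*+sp$. Once $k$ is large, every $a\in X_k$ satisfies

$$x_s=(1-s)a+sb,\qquad\text{where }\ b:=p+\tfrac{1-s}{s}(x^*-a)\in S.$$

Hence $g(x_s,y)\le(1-s)g(a,y)+sB$. Taking the infimum over $a\in X_k$ and then the supremum over $y\in Y$ yields

$$\sup_{y\in Y}g(x_s,y)\le(1-s)V+sB.$$

Letting $s\to0$ proves Theorem 1. $\square$

The argument gives no efficient rule for choosing the half to keep, so it does not replace the algorithms of [1].

---

² This is immediate if $\max_y g(x,y)$ exists. In fact every concave $f:Y\to\mathbb R$ is bounded above. Take a simplex $R\subset Y$ with the same affine hull as $Y$, let $q$ be its barycenter, and let $\mu$ be the least value of $f$ at its vertices. Since $Y$ is bounded, there is $\eta>0$ with $q+\eta(q-y)\in R$ for all $y\in Y$. Concavity then gives $\eta f(y)+\mu\le(1+\eta)f(q)$.

## 2 Recovering Sion's theorem in its general form

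A footnote in [1] recalls, without proof, Sion's version of the theorem [13], which allows infinite dimensions and quasi-convex payoffs. Theorem 1 does not depend on it, but the same bisection proves it too.

**Theorem 2** ([13])**.** *Let $X,Y$ be nonempty convex subsets of real topological vector spaces, with $X$ compact. Let $g:X\times Y\to\mathbb R$ be quasi-convex and lower semicontinuous in $x$, and quasi-concave and upper semicontinuous in $y$. Then (1) holds.*

*Proof.* Suppose first that $X\subset\mathbb R^n$. In the proof of Lemma 1, take $h_t:=g(\cdot,(1-t)y_0+ty_1)$ instead. The sets $T_i$ are closed by upper semicontinuity, $h_t\ge c$ on $K\cap H$ by quasi-concavity, and $\{x\in K:h_t(x)<c\}$ is convex by quasi-convexity. So the lemma still holds, and bisection followed by (2) gives (1).

For general $X$ we use Sion's reduction to polytopes. If (1) fails, there are reals $c,d$ with

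$$\sup_Y\inf_X g<c<d<\inf_X\sup_Y g.$$

Finitely many of the open sets $\{x:g(x,y)>d\}$, $y\in Y$, cover $X$. Let $Y'$ be the convex hull of the corresponding points $y$. It is compact, so it is covered by finitely many of the open sets $\{y:g(x,y)<c\}$, $x\in X$. Let $X'$ be the convex hull of the corresponding points $x_1,\dots,x_N$. Then

$$\sup_{Y'}\inf_{X'}g\le c<d\le\inf_{X'}\sup_{Y'}g.$$

This contradicts the first case, applied to $(\lambda,y)\mapsto g(\sum_i\lambda_ix_i,\,y)$ on $\Delta_N\times Y'$. $\square$

## References

[1] Jacob Abernethy and Jun-Kun Wang. On Frank-Wolfe and equilibrium computation (with supplement). *Advances in Neural Information Processing Systems 30*, 2017.

[2] Claude Berge. Sur une propriété combinatoire des ensembles convexes. *C. R. Acad. Sci. Paris*, 248:2698–2699, 1959.

[3] J. M. Borwein and D. Zhuang. On Fan's minimax theorem. *Mathematical Programming*, 34:232–234, 1986.

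[4] Jeff Calder. An elementary proof of a minimax theorem. arXiv:2511.19416, 2025.

[5] István Joó. A simple proof for von Neumann's minimax theorem. *Acta Sci. Math. (Szeged)*, 42:91–94, 1980.

[6] Samuel Karlin. *Mathematical Methods and Theory in Games, Programming, and Economics*. Addison-Wesley, 1959.

[7] Jürgen Kindler. A simple proof of Sion's minimax theorem. *American Mathematical Monthly*, 112:356–358, 2005.

[8] Hellmuth Kneser. Sur un théorème fondamental de la théorie des jeux. *C. R. Acad. Sci. Paris*, 234:2418–2420, 1952.

[9] Hidetoshi Komiya. Elementary proof for Sion's minimax theorem. *Kodai Mathematical Journal*, 11:5–7, 1988.

[10] Hukukane Nikaidô. On a method of proof for the minimax theorem. *Proc. Amer. Math. Soc.*, 10:205–212, 1959.

[11] Vianney Perchet and Guillaume Vigeral. A minmax theorem for concave-convex mappings with no regularity assumptions. *Journal of Convex Analysis*, 22(2):537–540, 2015.

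[12] Eigil Fjeldgren Rischel. Convex duality made difficult. arXiv:2603.09429, 2026.

[13] Maurice Sion. On general minimax theorems. *Pacific J. Math.*, 8(1):171–176, 1958.

[14] John von Neumann. Zur Theorie der Gesellschaftsspiele. *Mathematische Annalen*, 100:295–320, 1928.
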